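\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\Otilde}{\widetilde{O}}

\title{Fast Learning of Multidimensional Histograms with the Optimal\\
Approximation Factor and Nearly Linear Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$-histogram on $[0,1]^d$ or $[m]^d$ is a function that is constant on each part of some partition of the domain into $k$ axis-aligned rectangles. Suppose that an unknown density is at $\ell_1$-distance $\OPT$ from this class. We compute a hypothesis with error $2\,\OPT+\eps$ from $\Otilde(kd/\eps^2)$ samples, in time nearly linear in the sample size for every fixed $d$. The factor $2$ is optimal. For fixed $d$ and any constant factor above $2$, the algorithm needs only $O(k\eps^{-2}\log\log(k/\eps))$ samples. The previous guarantee for a nearly linear time algorithm, stated by Diakonikolas, Li and Schmidt, has a factor above $10$ and uses $O(d2^dk\eps^{-2}\log^{d+2}(k/\eps))$ samples.
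\end{abstract}

\section{Introduction}

In \emph{density estimation} one observes independent draws from an unknown density $f$ and must produce an approximation of $f$. On a large or continuous domain this requires some structure, so one fixes a class of simple densities and competes with its best member. The book \cite{DL01} develops the statistical theory for the $\ell_1$-distance. Three quantities describe the quality of an algorithm:
\begin{itemize}
\item the \emph{number of samples} that it draws;
\item its \emph{running time}, which should be close to the time needed to read them;
\item its \emph{approximation factor}, the constant $C$ in a guarantee $C\cdot\OPT+\eps$, where $\OPT$ is the distance from $f$ to the class.
\end{itemize}
For histograms on the line, all three can be made essentially optimal together \cite{CDSS14,ADLS17,HJOR22}. In higher dimension, fast running time has come at a considerable cost in the other two.

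\subsection{Our Results: Multivariate Histograms with Factor Two}

Let $\OPT_k$ be the $\ell_1$-distance from $f$ to the $k$-histograms in dimension $d$. The main theorem of Diakonikolas, Li and Schmidt \cite{DLS18} states that an approximation factor slightly above $10$ can be reached in nearly linear time, with a sample size exponential in $d$. We know of no later improvement. As they point out, $\Otilde(kd/\eps^2)$ samples are enough if time exponential in $k$ is allowed. This raises a question.
\begin{center}
\emph{Can a nearly linear time algorithm match exhaustive search,\\ both in sample size and in approximation factor?}
\end{center}
We show that it can. Here and below, $\log x$ means $\max(1,\ln x)$.

\begin{theorem}[informal, see Theorem~\ref{thm:main}]\label{thm:informal}
Let $f$ be any density on $[0,1]^d$ or $[m]^d$, and let $0<\eps\le\gamma\le1$. From
\[
n=O\left(\frac{kd\log\big(d\log(k/\eps)\big)+k\log(1/\gamma)}{\eps^2}\right)
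\]
samples, and in time $n\,(d\log n)^{O(d)}$, one can compute a distribution whose $\ell_1$-distance to $f$ is at most $(2+\gamma)\OPT_k+\eps$ with probability $9/10$. In particular, $\Otilde(kd/\eps^2)$ samples suffice for error $2\,\OPT_k+\eps$.
\end{theorem}

The implied constants are absolute, and neither bound depends on $m$. The table compares the guarantees. In every row the time is $\Otilde(k/\eps^2)$ for fixed $d$.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Factor & Samples, in units of $k/\eps^2$\\
\midrule
\cite{DLS18}, as stated & any constant $>10$ & $O(d\,2^d\log^{d+2}(k/\eps))$\\
Theorem~\ref{thm:informal} & any constant $>2$ & $O(d\log d+d\log\log(k/\eps))$\\
Theorem~\ref{thm:informal} & $2$ & $O(d\log d+d\log\log(k/\eps)+\log(1/\eps))$\\
\bottomrule
\end{tabular}
\end{center}

We make three comments. First, no algorithm whose sample size depends only on $k$ and $\eps$ has a factor below $2$ on $[0,1]$, whatever the form of its output \cite{CDSS14}. Appending uniform coordinates extends this to every $d$.

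Second, $\Omega(k/\eps^2)$ samples are needed already for $d=1$ (see \cite{ADLS17}). For fixed $d$ and $\gamma$, the gap to this bound thus drops from $\log^{d+2}(k/\eps)$ to $\log\log(k/\eps)$. We leave open whether it can be closed. Our running time is still exponential in $d$, and its logarithmic factor has a larger exponent than the one stated in \cite{DLS18}.

Third, our hypothesis is not a histogram with few pieces. It is a data structure that, for fixed $d$, generates a sample in polylogarithmic expected time. Like a kernel estimator, it can be evaluated at a point in time nearly linear in $n$. A short explicit formula is available at the price of a larger factor.

\begin{theorem}[informal, see Theorem~\ref{thm:explicit}]
With the resources of Theorem~\ref{thm:informal}, one can compute a nonnegative combination of $(k/\eps)(d\log n)^{O(d)}$ indicators of rectangles whose error is at most $(3+\gamma)\OPT_k+\eps$.
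\end{theorem}

\subsection{Our Techniques and Comparison to Prior Work}

The algorithm of \cite{DLS18} greedily refines a tree of rectangles. Its analysis needs uniform convergence over unions of as many rectangles as the tree has leaves, which is the source of the $\log^d$ factor in the sample size. There is also a gap in the arXiv version of that paper. Its reduction to hierarchical histograms uses products of dyadic intervals of different levels, whereas its tree contains only products of intervals of one level. Appendix~\ref{app:tree} shows that the tree may need $\Omega(k^2)$ leaves when $d=2$. We use no result of \cite{DLS18}, but we borrow its notion of a partial histogram and its idea of letting the sample select the relevant rectangles.

The closest work in method is on selection from a finite list of densities. Bousquet, Kane and Moran \cite{BKM19} obtain factor $2$ by finding a distribution that is almost as close as $f$ to each candidate. Zou \cite{Zou26} combines multiplicative weights with pointwise weighted medians and fractional tie-breaking. Aamand et al.\ \cite{AAC26} and Kale, Shaeiri and Talwar \cite{KST26} use weighted quantiles to reach factor $2$ with an optimal number of samples. We use this mechanism, including the one-sided loss and the alternation of real and synthetic samples found in \cite{KST26}. Those algorithms keep a weight for every candidate, so on a net of $k$-histograms they take time exponential in $k$.

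Our first ingredient is a local version of the mechanism. We keep a weight for each \emph{single piece}, that is, a rectangle with a height, and we never normalize the weights. The hypothesis at $x$ is the height at which the pieces above $x$ accumulate weight one. This resembles Winnow \cite{Lit88} and prediction with specialists \cite{FSSW97}, and, as in \cite{BM07}, each specialist has its own step size. A piece of mass $\mu$ contributes roughly $\sqrt{\mu/n}$ to the error, and these contributions add over disjoint pieces. The algorithm therefore competes with a partition without having to find one.

Our second ingredient is the set of pieces. We cut every rectangle into canonical rectangles whose masses decay so fast that the sum of their square roots grows by only an absolute constant, in any dimension. Geometric coverings play a similar role on the time axis in \cite{DGS15}. We then remove thin slabs around the coordinates of a preliminary sample. This changes each rectangle very little, and leaves every point in only $L=(d\log n)^{O(d)}$ of them, regardless of the size of the domain. The time per sample is polynomial in $L$, while the number of samples is proportional to $\log L$.

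\section{Preliminaries}

The domain is $[0,1]^d$ with Lebesgue measure or $[m]^d$ with counting measure. Integrals are with respect to this measure, and $|A|$ is the measure of $A$. We write $f(A)=\int_Af$, $z_+=\max(z,0)$ and $\ln_+z=(\ln z)_+$. We will use the identity
\begin{equation}\label{eq:onesided}
\|q-h\|_1=2\int(q-h)_++\int h-\int q .
\end{equation}
Real arithmetic, including floors, logarithms and powers, and uniform random draws have unit cost.

\subsection{Histograms and Problem Definition}

\begin{definition}
A \emph{partial $k$-histogram} is a function $\sum_{r=1}^kv_r\one_{R_r}$, where $v_r\ge0$ and the $R_r$ are disjoint axis-aligned rectangles. For a density $f$, let $\OPT_k$ be the infimum of $\|f-q\|_1$ over all partial $k$-histograms $q$.
\end{definition}

We require neither that the rectangles cover the domain nor that $\int q=1$. This can only lower $\OPT_k$, so our upper bounds also hold for the usual definition. The choice $q=0$ shows that $\OPT_k\le1$.

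\paragraph{Problem Statement} Given $k,\eps,\delta$ and samples from $f$, find $h$ such that $\|f-h\|_1\le C\cdot\OPT_k+\eps$ with probability at least $1-\delta$, for $C$ as small as possible.

\subsection{Canonical Rectangles}

Let $b=(3d)^4$. A \emph{cell of level $\ell$} is an interval $[ib^\ell,(i+1)b^\ell)$ with $i,\ell\in\mathbb Z$. In the discrete case we keep its integer points and allow only $\ell\ge0$. An interval in $[0,1]$ or $[m]$ is \emph{canonical} if it is a union of between $1$ and $b^2$ consecutive cells of one level. A rectangle is canonical if all its sides are.

\begin{lemma}\label{lem:decomp}
Up to a null set, every rectangle $R$ of positive measure is a countable disjoint union of canonical rectangles $B$ with
\[
\sum_B\big(|B|/|R|\big)^{1/4}\le e .
\]
For $0<\theta\le1$, at most $(1+2\log_b(1/\theta))^d$ of them satisfy $|B|\ge\theta|R|$.
\end{lemma}

\begin{proof}
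Let $I$ be a side of $R$. A discrete side with $|I|\le b$ is already canonical. Otherwise choose $\ell$ with $b^{\ell+1}<|I|\le b^{\ell+2}$, and let $I_j$ be the union of the cells of level $\ell-j$ inside $I$. These intervals increase to $I$ up to a null set, and in the discrete case $I_\ell=I$.

The interval $I_0$ is canonical. For $j\ge1$, the set $I_j\setminus I_{j-1}$ consists of at most two runs of fewer than $b$ cells of level $\ell-j$. Each run is canonical and has length at most $b^{-j}|I|$. So the fourth roots of the relative lengths sum to at most
\[
1+2\sum_{j\ge1}(3d)^{-j}\le1+1/d,
\]
and at most $1+2\log_b(1/\theta)$ of the intervals have relative length at least $\theta$. Taking products over the $d$ sides proves both claims.
\end{proof}

\subsection{Concentration Bounds}

Given $n$ and $\eps$, we call an event \emph{likely} if it fails with probability $O(e^{-c\eps^2n})$, for an absolute constant $c>0$. Besides the inequalities of Chernoff, Hoeffding and McDiarmid, we need the following one.

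\begin{fact}[\cite{Fre75}]\label{fact:freedman}
Let $\xi_1,\dots,\xi_T$ be martingale differences such that $|\xi_t|\le K$ and $\sum_t\Ex[\xi_t^2\mid\mathrm{past}]\le v$ almost surely. Then $\Pr[\sum_t\xi_t\ge s]\le\exp(-s^2/(2v+2Ks))$ for all $s>0$.
\end{fact}

\begin{lemma}\label{lem:sample}
Fix countably many disjoint sets $A_j$ and numbers $0\le\nu_j\le f(A_j)$. If $\fhat$ is the empirical distribution of $n$ samples, then it is likely that
\[
\sum_j\big(\nu_j-\fhat(A_j)\big)_+\le\sum_j\sqrt{\nu_j/n}+\eps
\qquad\text{and}\qquad
\sum_j\big(\fhat(A_j)-f(A_j)\big)\le\eps .
\]
\end{lemma}

\begin{proof}
The variable $n\fhat(A_j)$ stochastically dominates $\mathrm{Bin}(n,\nu_j)$. Hence the $j$th term of the first sum has mean at most $\sqrt{\nu_j/n}$. Changing one sample changes that sum by at most $1/n$, so McDiarmid's inequality gives the first claim. The second is Hoeffding's inequality for the set $\bigcup_jA_j$.
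\end{proof}

\section{Learning Histograms in $\ell_1$-Distance}\label{sec:main}

We first give an algorithm that competes with sums of disjointly supported functions from a given list. We then construct a suitable list for histograms.

\subsection{Dictionaries and Threshold Hypotheses}

\begin{definition}
A \emph{dictionary} consists of nonnegative functions $g_1,\dots,g_N$, numbers $\mu_i\ge\int g_i$, an \emph{envelope} $E\ge\max_ig_i$, a positive integer $M\ge\int E$, and a procedure \textsc{Propose}. The procedure returns a point according to the sub-probability density $E/M$, and returns nothing with the remaining probability.
\end{definition}

For positive weights $w=(w_1,\dots,w_N)$, define
\[
W_x(u)=\sum_{i:\,g_i(x)>u}w_i,
\qquad
h_w(x)=\min\{u\ge0:W_x(u)\le1\}.
\]
The value $h_w(x)$ is $0$ or one of the $g_i(x)$, so $h_w\le E$. The \emph{share} of $i$ at $x$ is
\[
s_i(x)=\begin{cases}
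1&\text{if }g_i(x)>h_w(x),\\[2pt]
\big(1-W_x(h_w(x))\big)\Big/\sum_{j:\,g_j(x)=h_w(x)}w_j&\text{if }g_i(x)=h_w(x)>0,\\[2pt]
0&\text{otherwise.}
\end{cases}
\]

\begin{fact}\label{fact:shares}
The shares lie in $[0,1]$, and the following hold at every $x$.
\begin{enumerate}
\item[(i)] $\sum_iw_is_i(x)\le1$, with equality if $h_w(x)>0$.
\item[(ii)] If $g_i(x)>h_w(x)$, then $s_i(x)=1$ and $w_i\le1$.
\item[(iii)] If $g_i(x)<h_w(x)$ or $g_i(x)=0$, then $s_i(x)=0$.
\end{enumerate}
\end{fact}

\begin{proof}
We have $W_x(h_w(x))\le1$. If $h_w(x)>0$, minimality gives $\sum_{j:\,g_j(x)\ge h_w(x)}w_j>1$. Each claim follows from these two inequalities and the definition.
\end{proof}

\subsection{The Local Weights Algorithm}

Algorithm~\ref{alg:local} raises weights at points drawn from $f$ and lowers them at points drawn from its current hypothesis. We call these updates \emph{promotions} and \emph{demotions}, and write $N_+$ and $N_-$ for their numbers.

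\begin{algorithm}[htb]
\begin{algorithmic}[1]
\Function{LocalWeights}{dictionary, step sizes $\eta_i$, initial weights $w_i^0$, $n$}
\State $w\gets w^0$ and $T\gets(M+1)n$
\For{$t=1,\dots,T$}
  \State Let $h_t=h_w$, and let $s_i$ be the shares for the current $w$
  \If{a coin of bias $1/(M+1)$ shows heads}
    \State Draw $x\sim f$ and set $w_i\gets w_i(1+\eta_is_i(x))$ for all $i$
  \ElsIf{\textsc{Propose} returns a point $x$}
    \State With probability $h_t(x)/E(x)$, set $w_i\gets w_i(1-\eta_is_i(x))$ for all $i$
  \EndIf
\EndFor
\State \textbf{return} $h=\frac1T\sum_th_t+(1-N_-/n)_+\,U$, where $U$ is the uniform density
\EndFunction
\end{algorithmic}
\caption{Learning with one weight per piece}\label{alg:local}
\end{algorithm}

Given the past, round $t$ promotes at a point with sub-probability density $f/(M+1)$. It demotes at a point with sub-probability density $h_t/(M+1)$.

\begin{theorem}\label{thm:local}
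Let $0<\eps\le1/10$, $0<\eta_i\le1/4$ and $w_i^0>0$, with $\sum_iw_i^0/\eta_i\le\eps n$. Fix a set $S$ of indices whose functions have disjoint supports, with $\sum_{i\in S}\mu_i\le2$. Put
\[
q=\sum_{i\in S}g_i,
\qquad
\Gamma=\sum_{i\in S}\left(8\eta_i\mu_i+\frac{2\big(1+\ln_+(1/w_i^0)\big)}{\eta_in}\right).
\]
Then it is likely that Algorithm~\ref{alg:local} draws at most $2n$ samples, that $|\int h-1|\le5\eps$, and that
\[
\max\Big\{\|q-h\|_1,\ \frac1T\sum_t\|q-h_t\|_1\Big\}\le\|q-f\|_1+2\Gamma+7\eps .
\]
\end{theorem}

\begin{proof}
Write $\bar h=\frac1T\sum_th_t$, and let $\Ex_t$ denote expectation given the rounds before $t$. One potential function shows that $\bar h$ does not have too much mass. A second shows that it covers $q$ nearly as well as $f$ does.

\paragraph{The total mass.}
The potential $\sum_iw_i/\eta_i$ starts at no more than $\eps n$ and stays nonnegative. By Fact~\ref{fact:shares}(i), a promotion raises it by at most $1$. A demotion occurs only where $h_t>0$, so it lowers the potential by exactly $1$. Thus $N_-\le N_++\eps n$. Since $N_+$ is binomial with mean $n$, it is likely that $N_+\le(1+\eps)n$, and then $N_-\le(1+2\eps)n$.

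Round $t$ is a demotion with conditional probability $\pi_t=\int h_t/(M+1)$. Let $\Pi=\sum_t\pi_t=n\int\bar h$. For $|\lambda|\le1$ we have $1+\pi_t(e^\lambda-1)\le e^{(\lambda+\lambda^2)\pi_t}$, and therefore
\[
\Ex\exp\big(\lambda N_--(\lambda+\lambda^2)\Pi\big)\le1 .
\]
By Markov's inequality with $\lambda=\pm\eps$, it is likely that $|N_--\Pi|\le\eps(\Pi+n)$. Then $\Pi\le(1+3\eps)n/(1-\eps)\le2n$, so $|N_-/n-\int\bar h|\le3\eps$. Considering the cases $N_-\le n$ and $N_->n$ gives
\begin{equation}\label{eq:mass}
\int\bar h\le\int h\le1+5\eps,\qquad\int h\ge1-3\eps .
\end{equation}

\paragraph{One update.}
Let $\phi(z)=\ln z$ for $z\le1$ and $\phi(z)=1-1/z$ for $z\ge1$. Then $\phi\le1$ and $\phi'(z)=\min(1/z,1/z^2)$. For every $c>0$, the ratio $\phi'(cz)/\phi'(z)$ lies between $1$ and $c^{-2}$. Let $\Delta_t$ be the change in round $t$ of the potential
\[
\Psi=\sum_{i\in S}\frac{(1+\eta_i)^2}{\eta_i}\,\phi(w_i).
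\]
Since $\phi\le1$ and $(1+\eta_i)^2\le2$, we always have
\begin{equation}\label{eq:range}
\sum_t\Delta_t\le\sum_{i\in S}\frac{2\big(1+\ln_+(1/w_i^0)\big)}{\eta_i}.
\end{equation}

Fix a round $t$ and set $u_i(x)=w_i\phi'(w_i)s_i(x)=\min(1,1/w_i)\,s_i(x)$, using the weights before the update. The supports are disjoint, so an update at $x$ changes $w_i$ for at most one $i\in S$. For this $i$, the mean value theorem gives
\[
\begin{aligned}
u_i(x)\le\Delta_t&\le(1+\eta_i)^2u_i(x)&&\text{in a promotion,}\\
0\le-\Delta_t&\le\Big(\frac{1+\eta_i}{1-\eta_i}\Big)^2u_i(x)\le(1+8\eta_i)u_i(x)&&\text{in a demotion.}
\end{aligned}
\]
In particular $|\Delta_t|\le3$.

\paragraph{The uncovered mass.}
By Fact~\ref{fact:shares}, $u_i$ takes values in $[0,1]$, equals $1$ where $g_i>h_t$, and vanishes where $g_i<h_t$. Hence, pointwise,
\[
u_i(g_i-h_t)=(g_i-h_t)_+,\qquad u_i(g_i-f)\le(g_i-f)_+,\qquad u_ih_t\le g_i .
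\]
For any function $p\ge0$, disjointness gives $\sum_{i\in S}(g_i-p)_+=(q-p)_+$. It follows that
\begin{align}
(M+1)\,\Ex_t\Delta_t&\ge\sum_{i\in S}\Big(\int u_i(f-h_t)-8\eta_i\int u_ih_t\Big)\notag\\
&\ge\int(q-h_t)_+-\int(q-f)_+-8\sum_{i\in S}\eta_i\mu_i .\label{eq:drift}
\end{align}

A demotion changes $w_i$ only at a point where $h_t\le g_i$. This has conditional probability at most $\mu_i/(M+1)$. Counting promotions as well, $\Delta_t\ne0$ with conditional probability at most $3/(M+1)$. Thus $\sum_t\Ex_t\Delta_t^2\le27n$, which does not depend on $M$. By Fact~\ref{fact:freedman}, it is likely that $\sum_t\Ex_t\Delta_t\le\sum_t\Delta_t+\eps n$. Averaging \eqref{eq:drift} over $t$ and using \eqref{eq:range}, we obtain
\[
\int(q-h)_+\le\frac1T\sum_t\int(q-h_t)_+\le\int(q-f)_++\Gamma+\eps .
\]
The first inequality here uses $h\ge\bar h$ and convexity. To finish, apply \eqref{eq:onesided} to $h$, to each $h_t$ and to $f$, and use \eqref{eq:mass}.
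\end{proof}

\subsection{General Histograms via an Adaptive Dictionary}

We can now state the main result in full.

\begin{theorem}\label{thm:main}
Let $k,d\ge1$, $\eps,\delta\in(0,1/2)$ and $\gamma\in[\eps,1]$, and let
\begin{equation}\label{eq:n}
n=\left\lceil C\cdot\frac{kd\log\big(d\log(k/\eps)\big)+k\log(1/\gamma)+\log(1/\delta)}{\eps^2}\right\rceil
\end{equation}
for a sufficiently large absolute constant $C$. There is an algorithm that draws at most $4n$ samples from an arbitrary density $f$ on $[0,1]^d$ or $[m]^d$, runs in time $n(d\log n)^{O(d)}$, and returns a function $h\ge0$. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] $|\int h-1|\le\eps$, and both $h$ and $h/\int h$ are within $\ell_1$-distance $(2+\gamma)\OPT_k+\eps$ of $f$;
\item[(b)] an exact sample from $h/\int h$ takes expected time $(d\log n)^{O(d)}$, and an exact value $h(x)$ takes time $n(d\log n)^{O(d)}$.
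\end{enumerate}
\end{theorem}

Since $\OPT_k\le1$, running the algorithm with both accuracy parameters equal to $\eps/2$ gives error $2\,\OPT_k+\eps$. We may rescale $\eps$ and $\gamma$ by a common constant. So we assume $\eps\le1/10$ and prove the theorem with $O(\eps)$ and $O(\gamma)$ in (a). Note that $n\ge k/\eps^2$. We set
\[
\rho=\frac{\eps}{2dn},\qquad\tau=\frac{16\eps^2}{k},\qquad
L=\big\lceil b^4\big(3+\log_b(1/\rho)\big)\big\rceil^d=(d\log n)^{O(d)} .
\]

\paragraph{Cores of Rectangles}
Draw $n$ samples and call them \emph{anchors}. For an axis $a\in[d]$, let $\sigma_a(y)$ be the measure of the shortest closed interval that contains both $y$ and the $a$th coordinate of some anchor. A canonical rectangle $B=J_1\times\dots\times J_d$ is \emph{anchored} if each $J_a$ contains the $a$th coordinate of some anchor. Its \emph{core} is
\[
B^\circ=\{x\in B:\ \sigma_a(x_a)\ge\rho|J_a|\text{ for all }a\}.
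\]

\begin{lemma}\label{lem:core}
Every anchored rectangle satisfies $|B^\circ|\ge(1-\eps)|B|$. Every point lies in the cores of at most $L$ anchored rectangles, and these can be listed in time $(d\log n)^{O(d)}$.
\end{lemma}

\begin{proof}
Each anchor excludes a subset of $J_a$ of measure at most $2\rho|J_a|$. In all, at most a fraction $2\rho nd=\eps$ of $B$ is excluded.

If $B$ is anchored and $x\in B^\circ$, then $\rho|J_a|\le\sigma_a(x_a)\le|J_a|$. If $J_a$ consists of cells of level $\ell$, then $b^\ell\le|J_a|\le b^{\ell+2}$, and so
\[
\sigma_a(x_a)/b^2\le b^\ell\le\sigma_a(x_a)/\rho .
\]
This leaves at most $3+\log_b(1/\rho)$ levels. At each of them, at most $b^4$ canonical intervals contain $x_a$. We enumerate these intervals, test them by binary search in the sorted anchor coordinates, and form the products.
\end{proof}

\paragraph{The Dictionary}
Draw $n$ new samples, and let $\phat_B$ be the fraction of them that lie in $B^\circ$. Let $\calB$ be the set of anchored rectangles with $\phat_B>0$. Lemma~\ref{lem:core} gives $\sum_{B\in\calB}\phat_B\le L$ and $|\calB|\le nL$.

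The candidate masses for $B$ come from a grid that is finest near $\phat_B$. Let $j_0=0$, $j_{r+1}=j_r+1+\lfloor\gamma j_r\rfloor$ and $D=\{\pm j_r:r\ge0\}$. Since $j_{r+1}\ge(1+\gamma)j_r$, the set $D\cap[-n,n]$ has $V=O(\gamma^{-1}\log n)$ elements. The indices of the dictionary are the pairs
\[
i=(B,\mu_i),\qquad B\in\calB,\quad\mu_i\in(\phat_B+\tau D)\cap[\tau,2\phat_B],
\qquad\text{with}\quad g_i=\frac{\mu_i}{|B|}\one_{B^\circ}.
\]
As $1/\tau\le n$, each $B$ has at most $\min(V,2\phat_B/\tau)$ indices. Therefore
\[
N\le2L/\tau\le nL,\qquad\sum_i\mu_i\le Q:=2LV .
\]

The envelope is $E=\sum_{B\in\calB}2\phat_B\one_{B^\circ}/|B|$, and $M=2L$. \textsc{Propose} selects each $B\in\calB$ with probability $\phat_B/L$, draws $x$ uniformly from the selected rectangle, and returns $x$ if $x\in B^\circ$. Its output has sub-probability density $E/M$.

Let $\eta_i$ be the largest power of two not exceeding $\eps/\sqrt{k\mu_i}$, and let
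\[
w_i^0=\frac{k\eta_i\mu_i}{\eps Q}.
\]
Then $\eta_i\le1/4$ because $\mu_i\ge\tau$, and $\sum_iw_i^0/\eta_i\le k/\eps\le\eps n$. These are the conditions of Theorem~\ref{thm:local}.

\paragraph{Rounding Histograms to the Dictionary}
The next two lemmas say that the dictionary is expressive enough and cheap to use. Their proofs are in Appendix~\ref{app:omitted}.

\begin{lemma}\label{lem:round}
Over the $2n$ samples that define the dictionary, it is likely that there is a set $S$ of at most $kL$ indices, whose functions have disjoint supports, such that
\begin{equation}\label{eq:moments}
\sum_{i\in S}\mu_i\le2,\qquad\sum_{i\in S}(k\mu_i)^{1/2}\le4k,\qquad\sum_{i\in S}(k\mu_i)^{1/4}\le4k,
\end{equation}
and $q=\sum_{i\in S}g_i$ satisfies $\|f-q\|_1\le(1+\gamma)\OPT_k+O(\eps)$.
\end{lemma}

\begin{lemma}\label{lem:time}
Building the dictionary and running Algorithm~\ref{alg:local} on it takes time $n(d\log n)^{O(d)}$. Afterwards, a call to \textsc{Propose}, a value $E(x)$, and a value $h_t(x)$ for any given $t$ each take time $(d\log n)^{O(d)}$.
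\end{lemma}

\paragraph{Putting Everything Together}
The algorithm builds the dictionary and runs \textsc{LocalWeights} on fresh samples. If that run asks for more than $2n$ samples, we stop and return $U$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that
\begin{equation}\label{eq:enough}
n\ge k\eps^{-2}\log Q .
\end{equation}
We have $\log Q=O(d\log(d\log n)+\log(1/\gamma))$. Since $\gamma\ge\eps$, \eqref{eq:n} gives
\[
\log(d\log n)=O\big(\log(d\log(k/\eps))+\log\log\log(1/\delta)+\log\log C\big).
\]
If $\log(1/\delta)\le(kd)^2$, the second term is absorbed by the first. Otherwise, $kd$ times the second term is $O(\log(1/\delta))$. In both cases \eqref{eq:enough} holds for large $C$. For large $C$, any fixed number of likely events also hold together with probability at least $1-\delta$.

Condition on a dictionary for which Lemma~\ref{lem:round} holds, and fix its $S$ and $q$. Put $y_i=\sqrt{k\mu_i}$. Then $\eps/(2y_i)\le\eta_i\le\eps/y_i$ and $w_i^0\ge y_i/(2Q)$. Using the inequality $y\ln_+(1/y)\le\sqrt y$, and then \eqref{eq:moments} and \eqref{eq:enough}, we get
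\[
\Gamma\le\frac{8\eps}{k}\sum_{i\in S}y_i+\frac4{\eps n}\sum_{i\in S}\big(y_i\ln(2eQ)+\sqrt{y_i}\big)
\le32\eps+\frac{16k\,(\ln(2eQ)+1)}{\eps n}=O(\eps).
\]
By Theorem~\ref{thm:local}, it is likely that the run is not stopped, that $|\int h-1|\le5\eps$, and that
\begin{equation}\label{eq:close}
\max\Big\{\|q-h\|_1,\ \frac1T\sum_t\|q-h_t\|_1\Big\}\le\|q-f\|_1+O(\eps).
\end{equation}
Hence $\|f-h\|_1\le2\|f-q\|_1+O(\eps)\le(2+2\gamma)\OPT_k+O(\eps)$. Normalizing moves $h$ by $|\int h-1|\le5\eps$ in $\ell_1$. This proves (a).

Lemma~\ref{lem:time} gives the running time and, by summing over $t$, the evaluation time. To sample, repeat the following trial until it yields a point. Toss a coin of bias $1/(M+1)$. On heads, output a uniform point with probability $(1-N_-/n)_+$. On tails, choose $t\in[T]$ uniformly, call \textsc{Propose}, and output its point $x$ with probability $h_t(x)/E(x)$. One trial has output sub-probability density $h/(M+1)$. So the result has density $h/\int h$, and the expected number of trials is $O(L)$.
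\end{proof}

\appendix

\section{Omitted Proofs from Section~\ref{sec:main}}\label{app:omitted}

\subsection{Proof of Lemma~\ref{lem:round}}

Choose a partial $k$-histogram $q_0=\sum_rv_r\one_{R_r}$ with $\|f-q_0\|_1\le\min(1,\OPT_k+\eps)$. Then $\int q_0\le2$. Decompose each $R_r$ by Lemma~\ref{lem:decomp}. Call the resulting rectangles \emph{pieces}, and let $\mu_B=q_0(B)$, so that $q_0=\sum_B\mu_B\one_B/|B|$ almost everywhere. For $\alpha\in\{1/4,1/2\}$, that lemma and concavity give
\begin{equation}\label{eq:pieces}
\sum_B(k\mu_B)^\alpha\le e\sum_{r=1}^k\big(kv_r|R_r|\big)^\alpha\le e\,2^\alpha k\le4k .
\end{equation}
In particular $\sum_B\sqrt{\mu_B/n}\le4\eps$. From now on we only delete pieces and lower their masses, so \eqref{eq:moments} will follow. Sums run over the pieces that remain.

\paragraph{Anchoring.}
Delete each piece with $\mu_B>2f(B)$. The error on such a piece was at least $\mu_B-f(B)>f(B)$ and becomes $f(B)$, so it does not increase. Next apply Lemma~\ref{lem:sample} to the anchors and the remaining pieces, with $\nu_B=\mu_B/2$. It is likely that the pieces containing no anchor have total mass at most $10\eps$. Delete them as well. Every remaining piece is anchored.

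\paragraph{Passing to cores.}
Replace each $\one_B$ by $\one_{B^\circ}$. By Lemma~\ref{lem:core} this costs at most $2\eps$. Let $p_B=f(B^\circ)$, and delete each piece with $\mu_B>2p_B$. The error on its core was at least $(1-\eps)\mu_B-p_B\ge p_B-\eps\mu_B$ and becomes $p_B$. These deletions cost at most $2\eps$ in total. The resulting function $q_1=\sum_B\mu_B\one_{B^\circ}/|B|$ satisfies
\begin{equation}\label{eq:q1}
\|f-q_1\|_1\le\OPT_k+15\eps,\qquad\sum_B|\mu_B-p_B|\le\|f-q_1\|_1+2\eps .
\end{equation}

\paragraph{Estimating the masses.}
Condition on the anchors, which determine $q_1$. Apply Lemma~\ref{lem:sample} to the second sample and the cores, with $\nu_B=\min(\mu_B,p_B)\ge\mu_B/2$. It is likely that $\sum_B(\nu_B-\phat_B)_+\le5\eps$ and $\sum_B(\phat_B-p_B)\le\eps$. For each piece we have $(\mu_B-2\phat_B)_+\le2(\nu_B-\phat_B)_+$. Since $\mu_B+p_B-2\nu_B=|\mu_B-p_B|$, we also have
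\begin{align*}
|\mu_B-\phat_B|&=\phat_B-\mu_B+2(\mu_B-\phat_B)_+\\
&\le\phat_B-\mu_B+2(\mu_B-\nu_B)+2(\nu_B-\phat_B)_+\\
&=(\phat_B-p_B)+|\mu_B-p_B|+2(\nu_B-\phat_B)_+ .
\end{align*}
Summing and using \eqref{eq:q1},
\begin{equation}\label{eq:est}
\sum_B(\mu_B-2\phat_B)_+\le10\eps,\qquad\sum_B|\mu_B-\phat_B|\le\OPT_k+28\eps .
\end{equation}

\paragraph{Rounding the masses.}
Let $z_B=\min(\mu_B,2\phat_B)$, and note that $|z_B-\phat_B|\le|\mu_B-\phat_B|$. Round $z_B$ down to the grid $\phat_B+\tau D$. Because $j_{r+1}-j_r\le1+\gamma j_r$, this lowers it by at most $\tau+\gamma|z_B-\phat_B|$. Let $\mu'_B$ be the rounded value if that value is at least $\tau$, and let $\mu'_B=0$ otherwise. The last step loses at most another $\tau$, and the total loss never exceeds $\mu_B$. Hence
\[
0\le\mu_B-\mu'_B\le(\mu_B-2\phat_B)_++\gamma|\mu_B-\phat_B|+\min(\mu_B,2\tau).
\]
By \eqref{eq:pieces}, $\sum_B\min(\mu_B,2\tau)\le\sqrt{2\tau}\sum_B\sqrt{\mu_B}\le23\eps$. With \eqref{eq:est}, this gives $\sum_B(\mu_B-\mu'_B)\le\gamma\,\OPT_k+O(\eps)$.

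Let $S$ consist of the pairs $(B,\mu'_B)$ with $\mu'_B>0$. These belong to the dictionary and have disjoint supports. Moreover $\|q_1-q\|_1\le\sum_B(\mu_B-\mu_B')$, so the error bound follows from \eqref{eq:q1}.

Finally, a piece $B\subseteq R_r$ used in $S$ has $\tau\le\mu_B\le2|B|/|R_r|$. Lemma~\ref{lem:decomp} with $\theta=\tau/2\ge\rho$ shows that each $R_r$ contributes at most $L$ such pieces. \qed

\subsection{Proof of Lemma~\ref{lem:time}}

To find $\calB$ and the numbers $\phat_B$, list the cores containing each point of the second sample, and collect the rectangles in a balanced search tree. There are at most $nL$ rectangles and at most $nL$ indices, so the dictionary is built in the stated time. \textsc{Propose} is a binary search in the prefix sums of the $\phat_B$, followed by a test of membership in $B^\circ$. The value $E(x)$ is a sum over the at most $L$ cores that contain $x$.

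For each $B$, group its indices by step size. There are $O(\log n)$ groups, because the step sizes are powers of two and $\tau\le\mu_i\le2$. Sort each group by $\mu_i$, and store its weights in a segment tree with subtree sums and lazy multipliers. Summing a range of weights, or multiplying a range by a scalar, then takes time $O(\log n)$. We copy nodes instead of overwriting them and record each new root with its round. The state of any group in any earlier round can then be found in time $O(\log T)$.

At a point $x$, only $L'=O(L\log n)$ groups have nonzero values $g_i(x)$, and Lemma~\ref{lem:core} finds them. Within a group these values are distinct and sorted. So $W_x(u)$ is a sum of $L'$ suffix sums and costs $O(L'\log n)$. To compute $h_w(x)$, first test $u=0$. If that fails, use binary search in each group to find its least value $u$ with $W_x(u)\le1$, if there is one, and take the minimum over the groups. This costs $O(L'^2\log^2n)$.

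An update at $x$ multiplies a suffix of each of these groups by $1\pm\eta$, where $\eta$ is the step size of the group. It also changes at most one tied entry per group. Thus each round, and each later query, takes time $(d\log n)^{O(d)}$. There are $T=(2L+1)n$ rounds. \qed

\section{Learning an Explicit Sum of Rectangles}

Once the functions $h_t$ are stored, we can query them without drawing further samples from $f$. We use this to fit a simpler hypothesis by stochastic gradient descent.

\begin{theorem}\label{thm:explicit}
With the parameters, sample size and running time of Theorem~\ref{thm:main}, one can compute $(k/\eps)(d\log n)^{O(d)}$ rectangles $B$ and coefficients $c_B\ge0$ such that, with probability at least $1-\delta$,
\[
\Big\|f-\sum_Bc_B\one_B\Big\|_1\le(3+\gamma)\OPT_k+\eps .
\]
\end{theorem}

The rectangles may overlap. Like the output of \cite{DLS18}, the sum need not have integral one. Normalizing a nonzero sum at most doubles its error.

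\begin{proof}
Run the algorithm of Theorem~\ref{thm:main}, and condition on Lemma~\ref{lem:round} and \eqref{eq:close}. Let $\calB'=\{B\in\calB:\phat_B\ge\eps/(kL)\}$, so that $|\calB'|\le kL^2/\eps$. For $z\in[0,1]^{\calB'}$ define
\[
G_z=\sum_{B\in\calB'}z_B\frac{2\phat_B}{|B|}\one_{B^\circ},
\qquad
F(z)=\frac1T\sum_t\|G_z-h_t\|_1 .
\]
The function $F$ is convex. Put $z_B^*=\mu/(2\phat_B)$ if $(B,\mu)\in S$, and $z^*_B=0$ if $S$ does not use $B$. Then $\|z^*\|_2^2\le kL$. Each index of $S$ whose rectangle is outside $\calB'$ has mass at most $2\eps/(kL)$, so $\|G_{z^*}-q\|_1\le2\eps$. By \eqref{eq:close}, $F(z^*)\le\|q-f\|_1+O(\eps)$.

To estimate a subgradient at $z$, choose $t\in[T]$ uniformly and call \textsc{Propose}. If it selects some $B\in\calB'$ and returns $x$, let $\zeta$ be the vector whose only nonzero entry is
\[
\zeta_B=2L\operatorname{sign}\big(G_z(x)-h_t(x)\big).
\]
Otherwise let $\zeta=0$. Then $\Ex\zeta_B=\frac1T\sum_t\frac{2\phat_B}{|B|}\int_{B^\circ}\operatorname{sign}(G_z-h_t)$, so $\Ex\zeta$ is a subgradient of $F$ at $z$.

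Start at $z^1=0$ and make $T'=nL^3$ steps of size $\lambda=\eps/L^2$, where $z^{r+1}$ is the projection of $z^r-\lambda\zeta^r$ onto the cube. Expanding $\|z^r-\lambda\zeta^r-z^*\|_2^2$ and telescoping gives
\[
\frac1{T'}\sum_r\langle\zeta^r,z^r-z^*\rangle\le\frac{kL}{2\lambda T'}+2\lambda L^2\le3\eps .
\]
Each inner product has absolute value at most $2L$, and its conditional mean is at least $F(z^r)-F(z^*)$. Apply Fact~\ref{fact:freedman} with $K=4L$, $v=4L^2T'$ and $s=\eps T'$. By convexity, it is likely that the average iterate $\bar z$ has $F(\bar z)\le F(z^*)+4\eps$. Consequently
\[
\|G_{\bar z}-f\|_1\le F(\bar z)+\frac1T\sum_t\|h_t-q\|_1+\|q-f\|_1\le3(1+\gamma)\OPT_k+O(\eps).
\]
In particular $\int G_{\bar z}=O(1)$. By Lemma~\ref{lem:core}, replacing every core by its full rectangle changes $G_{\bar z}$ by $O(\eps)$ in $\ell_1$. We output the resulting sum, and rescale $\eps$ and $\gamma$.

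Each step takes time $(d\log n)^{O(d)}$ by Lemmas~\ref{lem:core} and~\ref{lem:time}. It changes at most one coordinate, so $\bar z$ can be computed from the list of changes within the same total time.
\end{proof}

\section{A Limitation of Hierarchical Histograms}\label{app:tree}

The adaptive algorithm of \cite{DLS18} uses the following tree. The root is the whole domain. The children of a node are obtained by halving its range of sorted sample coordinates along every axis at once, where the gap between two consecutive coordinates may be given to either side. The output is constant on each part of a partition of the domain into nodes. For $d=2$ and constant $\eps$, the algorithm takes $\Theta(k\log^4k)$ samples and produces $O(k\log^3k)$ parts. The next proposition shows that so few parts are not enough.

\begin{proposition}
Let $k$ and $n\ge k\log^2k$ be powers of two. Let $f$ be the $k$-histogram on $[0,1]^2$ that alternates between $1/2$ and $3/2$ on vertical strips of width $1/k$. With probability $1-o(1)$ as $k\to\infty$, every function that is constant on each part of a partition into $K$ nodes has $\ell_1$-distance at least $2/5-O(K/k^2)$ from $f$.
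\end{proposition}

\begin{proof}
Let $r=k/16$. At depth $\log_2r$, each axis is divided into $r$ intervals, each holding $n/r\ge16\log^2k$ consecutive sample coordinates. By Chernoff bounds, with probability $1-o(1)$ all these intervals have marginal probability between $1/(2r)$ and $2/r$. Their lengths then lie between $1/(3r)$ and $4/r$.

A node of depth at most $\log_2r$ therefore has width more than $5/k$. Each of the two values of $f$ occupies at least $2/5$ of it, so any constant incurs an error of at least $2/5$ times its area. A deeper node has area at most $16/r^2$. The deeper nodes of the partition thus cover a total area of $O(K/k^2)$.
\end{proof}

\end{document}
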